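# Diamond norm bounds of optimal order on the emergence of objectivity of observables, for Hamiltonians with trace-class inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a quantum system leaks information to $N$ environmental fragments, most fragments receive approximately the outcome of one common measurement. We determine how fast this approximation improves, in energy-constrained diamond norm, for every Hamiltonian $H>0$ with $\operatorname{Tr}H^{-1}<\infty$. No symmetry is assumed, and the fragments may have any dimension. If a fraction $\delta$ of the fragments is discarded, we bound the error by a constant times $d/(\delta N)+\epsilon_d/\sqrt{\delta N}$, where $d$ is a free truncation parameter and $\epsilon_d$ is a spectral tail. The bound of Colafranceschi, Lami, Adesso and Tufarelli is of order $(dN^{-1/3}+\epsilon_d)/\delta$. A refinement of our bound with a second cutoff is attained, for all $N$ and $\delta$, up to a factor depending only on $H$ and on the energy threshold, provided that the latter exceeds the ground state energy. The exact worst-case rate is $(\delta N)^{-2/3}$ for a particle in a box. In dimension $D$ it is $D^2/(\delta N)$, up to universal constants, once $\delta N\ge D^3$. For the harmonic oscillator, where $\operatorname{Tr}H^{-1}=\infty$, we determine the rate $(\delta N)^{-1/2}$ up to logarithmic factors.

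## 1. Introduction

Observers seldom interact directly with the objects they study. They collect a small part of the surroundings, such as scattered light, and what they learn in this way appears classical. Decoherence explains why an environment suppresses interference in a system [1]. Quantum Darwinism addresses the complementary question of what the separate fragments of that environment reveal about the system [2].

Brandão, Piani and Horodecki [3] separated this question into two parts:

- *objectivity of observables*, which holds when the fragments carry information about a single, common measurement only;
- *objectivity of outcomes*, which holds when the observers also obtain the same result.

They proved that the first property holds approximately for any dynamics of a finite-dimensional system. For large $N$, most of the channels from the system to the fragments are close to measure-and-prepare channels built on one POVM. Knott *et al.* [4] extended this to infinite dimensions under two specific energy constraints.

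Colafranceschi, Lami, Adesso and Tufarelli [5] treated Hamiltonians whose eigenvalues $f_i$ satisfy $\sum_i f_i^{-1}|\log f_i|<\infty$. Their main theorem gives, for at least $(1-\delta)N$ fragments and mean energy at most $E$, the error bound

$$
\frac1\delta\left[3(16\ln 2)^{1/3}\,d\left(\frac{E^2\sigma}{Nc_f^4}\right)^{1/3}+\frac{4E}{c_f^2}\,\epsilon_d\right]. \tag{1}
$$

Here $d$ is a free integer, $\sigma$ is the entropy of the distribution $c_f^2/f_i$, and

$$
c_f^{-2}=\sum_{i\ge0}\frac1{f_i},\qquad \epsilon_d^2=c_f^2\sum_{i\ge d}\frac1{f_i}. \tag{2}
$$

In finite dimension $D$, Qi and Ranard [6] showed that the number $q$ of discarded fragments need not grow with $N$. Their bounds in terms of $D$ alone are, as quoted in [5],

$$
\min\{D^3,\,4D^{5/2}\}\sqrt{\frac{2\ln D}{q}}. \tag{3}
$$

To our knowledge these are the strongest published results for arbitrary channels and fragments. The question of the true rate was raised in [5], where a pure loss channel was shown to have error between $1/(2N)$ and $O(N^{-1/15})$.

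Errors of order $1/N$ are known under permutation symmetry, with constants that grow with the dimension of the fragments [7, 8, 9]; see [10] for a recent account. Jeronimo, Wu and Xu [11] recently proved optimal de Finetti theorems by a method they call argmax rounding. For a state with a Bose-symmetric extension to $N$ fragments, their Theorem 1.4 gives a trace norm error $\sqrt{(D-1)/N}$, whatever the dimension of the fragments.

In this paper we assume only $\sum_i1/f_i<\infty$, and replace (1) with

$$
\frac{E}{c_f^2}\left[\frac{110\,d}{\delta N}+\frac{12\,\epsilon_d}{\sqrt{\delta N}}\right]. \tag{4}
$$

The first term now decays as $1/N$, the tail term acquires a decay of its own, and the bound depends on $N$ and $\delta$ only through their product. A version with a second cutoff applies to any spectrum with $f_i\to\infty$. We then construct channels showing that this version has the optimal order in $\delta N$ whenever $\sum_i1/f_i<\infty$ and $E$ exceeds the ground state energy.

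The proofs in [3–6] rest on the chain rule for the mutual information. Ours takes from [11] the strategy of passing to a witness and examining one of its eigenvectors at an extremal product vector. The quantity we maximise is different: it includes all single excitations of the product vector, and it is measured in a metric defined by the witness itself. This is what produces the term of order $1/N$.

Section 2 contains the upper bounds and Section 3 the lower bounds. Section 4 gives a consequence for quantum discord. The complete proofs of the two theorems are in the Appendices.

## 2. Faster convergence to objectivity of observables

All Hilbert spaces are separable. The system $A$ has dimension at least two and Hamiltonian

$$
H=\sum_{i\ge0} f_i\,|i\rangle\langle i|,\qquad 0<f_0\le f_1\le\cdots, \tag{5}
$$

with $f_i\to\infty$ if $\dim A=\infty$. Given a channel $\Lambda$ from $A$ to $B=B_1\otimes\cdots\otimes B_N$, we write $\Lambda_j=\operatorname{Tr}_{B\setminus B_j}\circ\Lambda$. We compare these marginals with measure-and-prepare channels

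$$
\mathcal E_j(X)=\sum_l\operatorname{Tr}(M_lX)\,\tau_{j,l}, \tag{6}
$$

where the $\tau_{j,l}$ are states and the POVM $\{M_l\}_l$ does not depend on $j$. For $E\ge f_0$, distances are measured in the energy-constrained diamond norm [12, 13],

$$
\|\Phi\|_{\diamond H,E}=\sup\big\{\|(\mathrm{id}_C\otimes\Phi)(\omega_{CA})\|_1:\ \omega_{CA}\text{ a state},\ \operatorname{Tr}\omega_AH\le E\big\},
$$

where $C$ is an arbitrary ancilla. We set

$$
T_{d,K}=\sum_{i=d}^{K-1}\frac{E}{f_i},
$$

and we use the convention $1/f_K=0$ if $K=\dim A<\infty$.

**Theorem 1.** *Let $H$ be as in (5), let $E\ge f_0$, and let $\Lambda$ be any channel from $A$ to $B_1\otimes\cdots\otimes B_N$. Fix integers $1\le q\le N$ and $1\le d\le K\le\dim A$. There are channels (6), with a common POVM having finitely many outcomes, such that every set $Q$ of $q$ fragments satisfies*

$$
\frac1q\sum_{j\in Q}\|\Lambda_j-\mathcal E_j\|_{\diamond H,E}\le\zeta, \tag{7}
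$$

*where*

$$
\zeta=\frac{110\,d\,T_{0,K}}{q}+12\sqrt{\frac{T_{0,K}T_{d,K}}{q}}+3\sqrt{\frac{E}{f_K}}. \tag{8}
$$

*In particular, fewer than $q$ fragments have error larger than $\zeta$. If $\sum_i1/f_i<\infty$, the same conclusions hold with*

$$
\zeta=\frac{E}{c_f^2}\left[\frac{110\,d}{q}+\frac{12\,\epsilon_d}{\sqrt q}\right]. \tag{9}
$$

The full proof is in Appendix A.

*Outline of the proof.* After truncating $A$ to $K$ levels, convex duality reduces the theorem to an operator inequality. We are given an operator $X=Y_A+\sum_jW_{AB_j}$ that is nonnegative on product vectors. We need an operator $Z$ on $A$, of small trace, such that $G=X+Z$ is positive.

For a product vector $b$ of the fragments, let $G(b)=\langle b|G|b\rangle$, an operator on $A$. Lemma A1 shows that $G>0$ if $G(b)$ is always positive and varies slowly with $b$, relative to itself. Lemma A2 derives this slow variation from the nonnegativity of $X$ on product vectors. On a subspace of dimension $d$, the resulting estimate is proportional to $d$ and independent of the number of fragments. The remaining levels are handled by the energy constraint. These two contributions give the first two terms in (8). $\square$

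Taking $q=\lfloor\delta N\rfloor+1$ in (9) gives (4) for at least $(1-\delta)N$ fragments. Taking $q=N$ bounds the average error over the whole environment. We now evaluate the bounds for some standard systems, at fixed $E$.

**Case $f_i=(i+1)^2$ (particle in a box).** Here $\epsilon_d\le d^{-1/2}$, and $d=\lceil q^{1/3}\rceil$ gives $\zeta=O(q^{-2/3})$. At fixed $\delta$, the optimised bound (1) is of order $N^{-1/9}$. Combining (3) with an energy cutoff gives $q^{-1/7}$, up to a logarithmic factor.

**Case of a $D$-dimensional system.** With $H=I$ and $E=1$ the norm is the ordinary diamond norm. The choice $d=K=D$ in (8) and a simpler variant of the argument, given in Appendix A.4, show respectively that (7) holds

$$
\text{with }\ \zeta=\frac{110\,D^2}{q},\qquad\text{and with every }\ \zeta>\frac{4D}{\sqrt q}. \tag{10}
$$

The first bound doubles the exponent of $q$ in (3). The second is smaller than (3) for all $D\ge2$ and all $q$.

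**Case $f_i=i+1$ (harmonic oscillator).** Now $\sum_i1/f_i$ diverges, but (8) with $d=1$ and $K=q$ gives

$$
\zeta\le\frac{125\,E\,(1+\ln q)}{\sqrt q}. \tag{11}
$$

Up to logarithmic factors, the separate oscillator bound of [5] is of order $N^{-1/13}$, and (3) with an energy cutoff gives $q^{-1/12}$.

## 3. Testing optimality with single-excitation channels

**Definition 2.** The *worst-case error* $\Delta_{H,E}(q)$ is the infimum of the numbers $\eta$ with the following property. For every $N\ge q$ and every channel $\Lambda$ from $A$ to $N$ fragments, there are channels (6) such that $\|\Lambda_j-\mathcal E_j\|_{\diamond H,E}>\eta$ for fewer than $q$ indices $j$. We write $\Delta_D(q)$ for the same quantity in dimension $D$ with the ordinary diamond norm.

The order of this quantity is described by a function of the spectrum alone:

$$
r_f(q)=\inf_{1\le d\le K\le\dim A}\left\{\frac dq+\left(\frac1q\sum_{i=d}^{K-1}\frac{f_0}{f_i}\right)^{1/2}+\left(\frac{f_0}{f_K}\right)^{1/2}\right\}. \tag{12}
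$$

**Theorem 3.** *Let $q\ge1$ be an integer.*

*(a) Let $H$ be as in (5), let $E>f_0$, and put $\theta=\min\{1/2,\,E/f_0-1\}$. If $\sum_i1/f_i<\infty$, then*

$$
\frac{f_0\sqrt\theta}{10f_1}\,r_f(q)\ \le\ \Delta_{H,E}(q)\ \le\ \frac{110\,E}{c_f^2}\,r_f(q). \tag{13}
$$

*The lower bound also holds without the summability assumption.*

*(b) For every $D\ge2$,*

$$
\frac1{36}\min\left\{1,\sqrt{\frac Dq},\frac{D^2}q\right\}\ \le\ \Delta_D(q)\ \le\ \min\left\{\frac{4D}{\sqrt q},\frac{110\,D^2}{q}\right\}. \tag{14}
$$

*Thus $\Delta_D(q)=\Theta(D^2/q)$ for $q\ge D^3$, with universal constants.*

*Both lower bounds are realised for every $N\ge q$ by qutrit fragments. They remain valid if each fragment may use its own POVM.*

*Outline of the proof.* The upper bounds come from Section 2. For the lower bound in (a), we send the ground state to the vacuum, and level $i$ to one excitation shared among its own group of $n_i$ fragments. An input with weight $p$ on level $i$ then gives each fragment of that group an error at least of order $\min\{1/n_i,\sqrt{p/n_i}\}$. The energy constraint allows $p$ of order $1/f_i$, and optimising the group sizes reproduces (12).

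For (b), several levels play the role of the ground state, and the fragments carry a flag that distinguishes them. The details are in Appendix B. $\square$

Dicke states and orthogonal flags have been used before for de Finetti lower bounds [9, 14, 10]. The additional point here is that the diamond norm lets each fragment be tested with a different input, so the contributions of all the levels add up.

Evaluating (12), as we do in Appendix B.3, gives the following rates as $q\to\infty$. The constants depend on $H$ and on $E>f_0$.

| Spectrum | $\Delta_{H,E}(q)$ |
|---|---|
| $f_i=e^{\omega i}$, $\omega>0$ | $\Theta(q^{-1}\ln q)$ |
| $f_i=(i+1)^\alpha$, $\alpha>1$ | $\Theta(q^{-\alpha/(\alpha+1)})$ |
| $f_i=i+1$ | $\Omega(q^{-1/2}\sqrt{\ln q})$ and $O(q^{-1/2}\ln q)$ |

In particular, the lower bound $1/(2N)$ found in [5] for the pure loss channel is not the worst-case rate for an oscillator. The worst-case exponent is $1/2$.

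## 4. A convergence rate for the redistribution of correlations

Let $\omega_{CA}$ be a state, and let $I_{\rm cl}$ be the supremum of the mutual information between $C$ and the result of a finite-outcome measurement on $A$. The difference $I(C:A)-I_{\rm cl}$ is the quantum discord. Define also

$$
I_N=\sup_\Lambda\frac1N\sum_{j=1}^N I(C:B_j)_{(\mathrm{id}\otimes\Lambda)(\omega)},
$$

where $\Lambda$ ranges over channels from $A$ to $N$ fragments of arbitrary finite dimensions. The limit $I_N\to I_{\rm cl}$ is the basis of the operational interpretation of discord in [3, 5]. Theorem 1 gives a rate for it.

**Corollary 4.** *Suppose that $d_C=\dim C<\infty$ and $\operatorname{Tr}\omega_AH\le E$. Let $\zeta$ be any of the bounds of Theorem 1 with $q=N$, and let $g(x)=(1+x)\log(1+x)-x\log x$. Then*

$$
0\le I_N-I_{\rm cl}\le\zeta\log d_C+g(\zeta/2).
$$

*Proof.* Copying a measurement outcome to every fragment gives $I_N\ge I_{\rm cl}$.

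For the other inequality we use the following continuity bound [15, Lemma 2]. If $\frac12\|\rho-\rho'\|_1\le x\le1$, the conditional entropies $S(C|B_j)$ of $\rho$ and $\rho'$ differ by at most $2x\log d_C+g(x)$. Apply it to $(\mathrm{id}\otimes\Lambda_j)(\omega)$ and $(\mathrm{id}\otimes\mathcal E_j)(\omega)$. These states have the same marginal on $C$, and the second has mutual information at most $I_{\rm cl}$ by data processing. Now average over $j$, using (7) and the fact that $g$ is concave and increasing. $\square$

## 5. Conclusions and outlook

We have found the order of the worst-case deviation from objectivity of observables, as a function of the number of discarded fragments, for every Hamiltonian with trace-class inverse and every $E>f_0$. This covers all the Hamiltonians in the main theorem of [5].

Three quantitative questions remain open. The constants in (13) do not match in their dependence on $H$ and $E$. The two sides of (14) do not match when $q$ is much smaller than $D^3$. For the oscillator, a factor $\sqrt{\ln q}$ separates the upper and lower bounds.

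Our proof also gives no explicit description of the POVM. The theorem of Qi and Ranard realises it as a measurement on the discarded fragments, and it handles overlapping groups of fragments simultaneously. It would be interesting to know whether these features are compatible with the rates obtained here.

## Appendix A. Proof of the upper bounds

In Sections A.1–A.3 all spaces are finite-dimensional. Identity factors are omitted. We write $\|\cdot\|$ for vector and operator norms, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

Consider an operator

$$
G=Y+\sum_{j=1}^NW_j,
$$

with $Y$ Hermitian on $A$ and $W_j$ Hermitian on $A\otimes B_j$. For a product $b=b_1\otimes\cdots\otimes b_N$ of unit vectors, put $\pi_j=I-|b_j\rangle\langle b_j|$ and

$$
G(b)=\langle b|G|b\rangle:\ A\to A,\qquad V_j=\pi_jW_j|b_j\rangle:\ A\to A\otimes b_j^\perp .
$$

When $G(b)>0$, a hat denotes multiplication on both sides by $G(b)^{-1/2}$. For instance, $\hat V_j=G(b)^{-1/2}V_jG(b)^{-1/2}$. All hatted quantities depend on $b$.

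### A.1. A positivity criterion

The next lemma uses the extremal strategy of [11]. Measuring the variation of $G(b)$ relative to $G(b)$ is in the spirit of the slowly varying metrics of microlocal analysis [17]. No result from these works is needed.

**Lemma A1.** *Suppose that, for every $b$,*

$$
G(b)>0,\qquad \max_j\|\hat W_j\|\le\frac1{16},\qquad \sum_j\|\hat V_j\|_2^2\le\frac1{16}.
$$

*Then $G>0$.*

*Proof.* The hypotheses are preserved when $Y$ is replaced by $Y+sI$ with $s\ge0$, because $(G(b)+sI)^{-1/2}G(b)^{1/2}$ is a contraction. It therefore suffices to show that $G$ has trivial kernel. Suppose that $G\Psi=0$ with $\Psi\ne0$.

*Step 1: choice of $b$.* Define

$$
P_b=|b\rangle\langle b|+\sum_j\pi_j\otimes\bigotimes_{k\ne j}|b_k\rangle\langle b_k|,\qquad F(b)=\langle\Psi|G(b)\otimes P_b|\Psi\rangle .
$$

The operator $P_b$ projects onto the span of the vectors obtained from $b$ by changing at most one factor. Fix $b$ maximising the continuous function $F$, and call the maximum $F_*$. Product vectors span $B$, so $F_*>0$.

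For this fixed $b$, replace $G$ by $\hat G$ and $\Psi$ by $G(b)^{1/2}\Psi$. This preserves the equation $G\Psi=0$ and every value $F(b')$. Put $\mathcal T=\bigoplus_jb_j^\perp$ and $V=(V_j)_j:A\to A\otimes\mathcal T$. We may now assume that

$$
G(b)=I,\qquad \|W_j\|\le\tfrac1{16},\qquad \|V\|\le\|V\|_2\le\tfrac14 .
$$

*Step 2: the kernel equation.* Define the components of $\Psi$ with zero, one and two excitations by

$$
\psi^{(0)}=\langle b|\Psi\rangle,\qquad
\psi_j=\Big(\pi_j\otimes\bigotimes_{l\ne j}\langle b_l|\Big)\Psi,\qquad
\psi_{jk}=\Big(\pi_j\otimes\pi_k\otimes\bigotimes_{l\ne j,k}\langle b_l|\Big)\Psi\quad(j\ne k).
$$

Write $\psi^{(1)}=(\psi_j)_j\in A\otimes\mathcal T$, so that $F_*=\|\psi^{(0)}\|^2+\|\psi^{(1)}\|^2$. Let

$$
\Gamma_j=\pi_jW_j\pi_j-\langle b_j|W_j|b_j\rangle\otimes\pi_j,\qquad\text{so that}\quad \|\Gamma_j\|\le\tfrac18 .
$$

We have $\langle b_k|W_k=\langle b_k|W_k|b_k\rangle\langle b_k|+V_k^\dagger\pi_k$. The components of $G\Psi=0$ with zero and one excitation therefore read

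$$
\psi^{(0)}+V^\dagger\psi^{(1)}=0,\qquad (I+\Gamma_j)\psi_j+V_j\psi^{(0)}+y_j=0,
$$

where $y_j=\sum_{k\ne j}V_k^\dagger\psi_{jk}\in A\otimes b_j^\perp$.

The first equation gives $\|\psi^{(0)}\|\le\frac14\|\psi^{(1)}\|$, and hence $F_*\le\frac{17}{16}\|\psi^{(1)}\|^2$. The second then gives, for $y=(y_j)_j$,

$$
\|y\|\ge\left(1-\tfrac18-\tfrac1{16}\right)\|\psi^{(1)}\|=\tfrac{13}{16}\|\psi^{(1)}\| .
$$

Define an antilinear map $L:\mathcal T\to A\otimes\mathcal T$ by

$$
(Lt)_k=\sum_{j\ne k}\langle t_j|\psi_{jk}\rangle ,
$$

where the partial inner product is taken on $B_j$. Then $\langle t|y\rangle=V^\dagger Lt$ as vectors in $A$. Summing the squared norms over an orthonormal basis of $\mathcal T$ gives $\|y\|\le\|V\|_2\|L\|\le\frac14\|L\|$. Consequently

$$
\|L\|^2\ge\frac{169}{16}\|\psi^{(1)}\|^2\ge\frac{169}{17}F_*>9F_* . \tag{A1}
$$

*Step 3: maximality.* Take unit vectors $t\in\mathcal T$ and $\xi\in A\otimes\mathcal T$, and $z\in\mathbb C$ with $|z|=\frac12$. Put

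$$
m_j=1+\tfrac14\|t_j\|^2,\qquad b_j'=m_j^{-1/2}(b_j+zt_j).
$$

Direct expansion gives

$$
G(b')-I=\sum_j\frac1{m_j}\Big(\bar z\,\langle t_j|V_j+z\,V_j^\dagger|t_j\rangle+\tfrac14\langle t_j|\Gamma_j|t_j\rangle\Big).
$$

The norm of the right-hand side is at most $\sum_j\|t_j\|\|V_j\|+\frac1{32}\le\frac9{32}$. Thus $G(b')\ge\frac{23}{32}I$, and $F(b')\le F_*$ implies

$$
\|P_{b'}\Psi\|^2\le\tfrac{32}{23}F_* . \tag{A2}
$$

Consider the vector

$$
\Xi(z)=\sum_k\xi_k\otimes\bigotimes_{j\ne k}(b_j+zt_j),
$$

which lies in the range of $I_A\otimes P_{b'}$. We have $\prod_jm_j\le e^{1/4}$, so its $k$th summand has squared norm at most $e^{1/4}\|\xi_k\|^2$. Since $\langle b_k|\xi_k\rangle=0$, the inner product of two summands $k\ne l$ has modulus at most $\frac14e^{1/4}\|t_k\|\|\xi_k\|\|t_l\|\|\xi_l\|$. By Cauchy–Schwarz,

$$
\|\Xi(z)\|^2\le\tfrac54e^{1/4}. \tag{A3}
$$

The function $z\mapsto\langle\Psi|\Xi(z)\rangle$ is a polynomial whose linear coefficient is $\langle Lt|\xi\rangle$. Cauchy's estimate on the circle $|z|=\frac12$, together with (A2) and (A3), gives

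$$
|\langle Lt|\xi\rangle|^2\le4\cdot\tfrac{32}{23}\cdot\tfrac54e^{1/4}F_*\le8.94\,F_* .
$$

Since $t$ and $\xi$ were arbitrary, this contradicts (A1). $\square$

### A.2. Operators that are nonnegative on product vectors

The square of the gradient of a nonnegative function with bounded second derivatives is bounded by a multiple of the function [16]. The next lemma rests on an operator version of this fact. Set $c_0=4+2\sqrt2$.

**Lemma A2.** *Let $X=Y+\sum_jW_j$ be nonnegative on all vectors $a\otimes b_1\otimes\cdots\otimes b_N$. Suppose that $-\rho_j\le W_j\le\rho_j$ for operators $\rho_j\ge0$ on $A$. Let $Z>0$ act on $A$, let $\Pi$ be a projector on $A$ of rank $d\ge1$, and suppose that*

$$
\max_j\operatorname{Tr}\rho_jZ^{-1}\le\kappa,\qquad 
\sum_j\operatorname{Tr}\big[(I-\Pi)Z^{-1/2}\rho_jZ^{-1/2}\big]\le\nu,\qquad 
\kappa\,(c_0d+2\nu)\le\frac1{16}.
$$

*Then $X+Z>0$.*

*Proof.* We verify the hypotheses of Lemma A1 for $G=X+Z$. Fix $b$. We have $G(b)\ge Z>0$, and so

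$$
\|\hat W_j\|\le\operatorname{Tr}\hat\rho_j\le\operatorname{Tr}\rho_jZ^{-1}. \tag{A4}
$$

The right-hand side is at most $\kappa\le1/16$. It remains to bound $\sum_j\|\hat V_j\|_2^2$.

The operator $\Theta=G(b)^{-1/2}Z^{1/2}$ is an invertible contraction, and $\hat\rho_j=\Theta Z^{-1/2}\rho_jZ^{-1/2}\Theta^\dagger$. Let $P$ be the projector onto the range of $\Theta\Pi$, which has rank $d$, and let $P^\perp=I-P$. Since $P^\perp\Theta=P^\perp\Theta(I-\Pi)$,

$$
\sum_j\operatorname{Tr}P^\perp\hat\rho_j\le\nu .
$$

*Blocks involving $P^\perp$.* We can write $\hat W_j=\hat\rho_j^{1/2}U_j\hat\rho_j^{1/2}$ with $\|U_j\|\le1$. Then $\hat V_j=\hat\rho_j^{1/2}(\pi_jU_j|b_j\rangle)\hat\rho_j^{1/2}$. For any projectors $P_1,P_2$ on $A$, it follows that

$$
\|P_1\hat V_jP_2\|_2^2\le\|P_1\hat\rho_j^{1/2}\|^2\,\|\hat\rho_j^{1/2}P_2\|_2^2\le\operatorname{Tr}(P_1\hat\rho_j)\operatorname{Tr}(P_2\hat\rho_j). \tag{A5}
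$$

Hence

$$
\sum_j\Big(\|P^\perp\hat V_j\|_2^2+\|P\hat V_jP^\perp\|_2^2\Big)\le2\kappa\nu . \tag{A6}
$$

*The block $P\hat V_jP$.* For $a\in A$, let $O_j=\langle a|\hat W_j|a\rangle$, an operator on $B_j$. Its spectrum lies in $[-s_j,s_j]$, where $s_j=\langle a|\hat\rho_j|a\rangle$. Let $o_j$ be its least eigenvalue, and put

$$
e_j=\langle b_j|O_j|b_j\rangle-o_j\ge0,\qquad v_j=\langle a|\hat V_j|a\rangle=\pi_j(O_j-o_j)b_j .
$$

Since $0\le O_j-o_j\le2s_j$,

$$
\|v_j\|^2\le2s_je_j . \tag{A7}
$$

The expectation of $\hat X$ in $a\otimes b$ is at most $\|a\|^2$. Replacing each $b_j$ by a lowest eigenvector of $O_j$, with $\hat X$ held fixed, lowers this expectation by $\sum_je_j$ and leaves it nonnegative. Therefore

$$
\sum_je_j\le\|a\|^2 . \tag{A8}
$$

Now let $a$ be a standard complex Gaussian vector in the range of $P$, so that $\mathbb E\|a\|^2=d$. For operators $M$ and $R\ge0$ on this range, put $u=|\operatorname{Tr}M|$ and $h=\|M\|_2$. Wick's formula gives $\mathbb E|\langle a|M|a\rangle|^2=u^2+h^2$, and

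$$
\begin{aligned}
\mathbb E\big[\langle a|R|a\rangle\,|\langle a|M|a\rangle|^2\big]
&=(u^2+h^2)\operatorname{Tr}R+2\operatorname{Re}\big(\overline{\operatorname{Tr}M}\,\operatorname{Tr}RM\big)+\operatorname{Tr}R(MM^\dagger+M^\dagger M)\\
&\le(u^2+2uh+3h^2)\operatorname{Tr}R\\
&\le(2+\sqrt2)(u^2+h^2)\operatorname{Tr}R .
\end{aligned}
$$

Apply these formulas with $R=P\hat\rho_jP$, and with $M$ running over the components of $P\hat V_jP$ in an orthonormal basis of $b_j^\perp$. Summing over the components gives

$$
\|P\hat V_jP\|_2^2\le\mathbb E\|v_j\|^2,\qquad \mathbb E\big[s_j\|v_j\|^2\big]\le(2+\sqrt2)\,\kappa\,\mathbb E\|v_j\|^2 .
$$

By (A7) and Cauchy–Schwarz,

$$
\big(\mathbb E\|v_j\|^2\big)^2\le\Big(\mathbb E\big[\|v_j\|\sqrt{2s_je_j}\,\big]\Big)^2\le2\,\mathbb E\big[s_j\|v_j\|^2\big]\,\mathbb Ee_j\le c_0\kappa\,\mathbb E\|v_j\|^2\,\mathbb Ee_j .
$$

Thus $\mathbb E\|v_j\|^2\le c_0\kappa\,\mathbb Ee_j$, and (A8) yields $\sum_j\|P\hat V_jP\|_2^2\le c_0\kappa d$.

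Adding (A6), we obtain $\sum_j\|\hat V_j\|_2^2\le\kappa(c_0d+2\nu)\le1/16$, as required. $\square$

### A.3. Duality

**Lemma A3.** *Suppose that $\dim A=K$ and that the fragments are finite-dimensional. For $1\le d\le K$ and $1\le q\le N$, there are channels (6), with a finite common POVM, such that every set $Q$ of $q$ fragments satisfies*

$$
\sum_{j\in Q}\|\Lambda_j-\mathcal E_j\|_{\diamond H,E}\le16c_0\,d\,T_{0,K}+8\sqrt{2q\,T_{0,K}T_{d,K}} . \tag{A9}
$$

*Proof.* Let $J(\Phi)=\sum_{i,i'}|i\rangle\langle i'|\otimes\Phi(|i\rangle\langle i'|)$ denote the Choi operator. Let $\mathcal C$ be the compact convex set of fully separable positive operators $\Sigma$ on $A\otimes B_1\otimes\cdots\otimes B_N$ with $\operatorname{Tr}_B\Sigma=I$. Each $\Sigma\in\mathcal C$ is a finite sum $\sum_lM_l^{\mathsf T}\otimes\tau_{1,l}\otimes\cdots\otimes\tau_{N,l}$, with $\{M_l\}_l$ a POVM. Its marginal on $AB_j$ is the Choi operator of the corresponding channel $\mathcal E_j$.

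Let $\mathcal W$ be the compact convex set of tuples $(W_j,\rho_j)_j$ satisfying

$$
\rho_j\ge0,\qquad-\rho_j\le W_j\le\rho_j,\qquad\operatorname{Tr}\rho_jH\le E,\qquad\sum_j\operatorname{Tr}\rho_jH\le qE ,
$$

and write $W=\sum_jW_j$.

A pure input with marginal $\rho^{\mathsf T}$ on $A$ has energy $\operatorname{Tr}\rho H$. Up to an isometry on the ancilla, its image under $\mathrm{id}\otimes\Phi$ is $\sqrt\rho\,J(\Phi)\sqrt\rho$. For $\Phi=\Lambda_j-\mathcal E_j$, the trace norm of this operator equals $\operatorname{Tr}[\sqrt\rho\,U\sqrt\rho\,J(\Phi)]$ for some Hermitian contraction $U$. Choose optimal $\rho_j$ and $W_j=\sqrt{\rho_j}\,U_j\sqrt{\rho_j}$ for $j\in Q$, and set $\rho_j=0$ and $W_j=0$ otherwise. This shows that, for every $Q$,

$$
\sum_{j\in Q}\|\Lambda_j-\mathcal E_j\|_{\diamond H,E}\le\max_{\mathcal W}\operatorname{Tr}\big[W(J(\Lambda)-\Sigma)\big].
$$

By the minimax theorem, it suffices to bound $\min_{\Sigma\in\mathcal C}\operatorname{Tr}[W(J(\Lambda)-\Sigma)]$ for each fixed element of $\mathcal W$.

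For $R\ge0$ on $A$, let $\varphi(R)$ be the maximum of $\operatorname{Tr}W\Sigma$ over fully separable $\Sigma\ge0$ with $\operatorname{Tr}_B\Sigma=R$. This function is finite, concave and positively homogeneous. Let $Y$ be a supergradient at the interior point $I$, so that

$$
\varphi(R)\le\varphi(I)+\operatorname{Tr}Y(R-I).
$$

Taking $R=0$ and $R=2I$ gives $\operatorname{Tr}Y=\varphi(I)$. Taking $R=|a\rangle\langle a|$ then shows that $Y-W$ is nonnegative on product vectors.

Since $J(\Lambda)\ge0$ and $\operatorname{Tr}_BJ(\Lambda)=I$, any $Z$ on $A$ with $Y-W+Z\ge0$ satisfies

$$
\min_{\Sigma\in\mathcal C}\operatorname{Tr}\big[W(J(\Lambda)-\Sigma)\big]=\operatorname{Tr}WJ(\Lambda)-\operatorname{Tr}Y\le\operatorname{Tr}Z . \tag{A10}
$$

Let $\Pi=\sum_{i<d}|i\rangle\langle i|$. For $\mu>0$, choose

$$
Z=E\big(\lambda I+\mu(I-\Pi)\big)H^{-1},\qquad\lambda=16\left(c_0d+\frac{2q}\mu\right).
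$$

Lemma A2 applies to $X=Y-W$ with $\kappa=1/\lambda$ and $\nu=q/\mu$. Hence (A10) holds, with

$$
\operatorname{Tr}Z=16c_0\,d\,T_{0,K}+\frac{32q}{\mu}\,T_{0,K}+\mu\,T_{d,K}.
$$

The infimum over $\mu>0$ is the right-hand side of (A9). $\square$

### A.4. Proof of Theorem 1 and of (10)

*Truncating the system.* Let $\Pi_K=\sum_{i<K}|i\rangle\langle i|$, and define the channel

$$
\mathcal P(X)=\Pi_KX\Pi_K+\operatorname{Tr}[(I-\Pi_K)X]\,|0\rangle\langle0| .
$$

It does not increase the mean energy. A pure input $|\chi\rangle_{CA}$ of energy at most $E$ has weight $p\le E/f_K$ outside the range of $\Pi_K$. Its overlap with its own image satisfies $\langle\chi|(\mathrm{id}\otimes\mathcal P)(|\chi\rangle\langle\chi|)|\chi\rangle\ge(1-p)^2$. By the Fuchs–van de Graaf inequality, the two states are within $\sqrt{8p}$ in trace norm. Hence

$$
\|\mathrm{id}-\mathcal P\|_{\diamond H,E}\le3\sqrt{E/f_K}.
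$$

*Truncating the fragments.* Let $\Lambda'$ be the restriction of $\Lambda$ to the first $K$ levels, and fix $\gamma>0$. Each $J(\Lambda_j')$ is trace class. We can therefore choose a truncation channel $\mathcal R_j$ on $B_j$, of the same form as $\mathcal P$ and with finite-dimensional output, such that

$$
\|\Lambda_j'-\mathcal R_j\Lambda_j'\|_\diamond\le\|J(\Lambda_j'-\mathcal R_j\Lambda_j')\|_1\le\gamma .
$$

*Conclusion.* Apply Lemma A3 to $(\bigotimes_j\mathcal R_j)\circ\Lambda'$, obtaining channels $\mathcal E_j'$. The channels $\mathcal E_j=\mathcal E_j'\circ\mathcal P$ again have a finite common POVM. By the triangle inequality, (7) holds with right-hand side

$$
\frac{16c_0\,d\,T_{0,K}}q+8\sqrt2\,\sqrt{\frac{T_{0,K}T_{d,K}}q}+3\sqrt{\frac E{f_K}}+\gamma .
$$

We have $16c_0<109.3$, $8\sqrt2<12$ and $d\,T_{0,K}\ge1$. The choice $\gamma=0.3/q$ therefore proves (8).

For (9), keep this $\gamma$ and choose $K\ge d$ so large that $3\sqrt{E/f_K}\le0.3/q$. Both terms are absorbed by raising $109.3$ to $110$. Then use $T_{0,K}\le E/c_f^2$ and $T_{d,K}\le E\epsilon_d^2/c_f^2$. This proves Theorem 1.

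It remains to prove the second bound in (10). For $q<16$ it exceeds $2$ and is trivial. For $q\ge16$, take $H=I$ and $E=1$ in the proof of Lemma A3, and choose $Z=4\sqrt q\,I$. The estimates (A4) and (A5) give

$$
\|\hat W_j\|\le\frac1{16},\qquad\sum_j\|\hat V_j\|_2^2\le\frac1{16q}\sum_j(\operatorname{Tr}\rho_j)^2\le\frac1{16}.
$$

Lemma A1 applies, so (A10) holds with $\operatorname{Tr}Z=4D\sqrt q$. Dividing by $q$ and truncating the fragments with an arbitrarily small $\gamma$ completes the proof. $\square$

## Appendix B. Proof of the lower bounds

### B.1. The channels

Take two disjoint finite sets $\mathcal X$ and $\mathcal I$ of levels of $A$, and a bipartite graph between them without isolated vertices. Suppose that every $i\in\mathcal I$ has exactly $k$ neighbours. Attach $n_i\ge1$ qutrit fragments to each edge $(x,i)$.

For $x\in\mathcal X$, let $|\Omega_x\rangle$ be the basis state in which the fragments on edges at $x$ are in $|0\rangle$ and all other fragments are in $|2\rangle$. For a fragment $j$ on an edge $(x,i)$, obtain $|\Omega^j\rangle$ from $|\Omega_x\rangle$ by changing fragment $j$ to $|1\rangle$. All these basis states are distinct, so

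$$
U|x\rangle=|\Omega_x\rangle,\qquad U|i\rangle=\frac1{\sqrt{kn_i}}\sum_{j\text{ on an edge at }i}|\Omega^j\rangle
$$

defines an isometry on the span of the chosen levels. The channel $\Lambda$ measures the projector onto this span. It applies $U$ if the input is found there, and prepares a fixed state otherwise.

**Lemma B1.** *Let $j$ be a fragment on the edge $(x,i)$, let $0<p\le\frac12$, and put*

$$
|\chi\rangle=\sqrt{1-p}\,|0\rangle_C|x\rangle_A+\sqrt p\,|1\rangle_C|i\rangle_A .
$$

*Every measure-and-prepare channel $\mathcal E$ from $A$ to $B_j$ satisfies*

$$
\big\|\big(\mathrm{id}\otimes(\Lambda_j-\mathcal E)\big)(|\chi\rangle\langle\chi|)\big\|_1\ge\min\left\{\frac1{2n_i},\sqrt{\frac p{2kn_i}}\right\}.
$$

*Proof.* Let $\omega=(\mathrm{id}\otimes\Lambda_j)(|\chi\rangle\langle\chi|)$. From the definition of $U$,

$$
\langle01|\omega|01\rangle=0,\qquad
\langle10|\omega|10\rangle=\frac{p(n_i-1)}{kn_i}\le\beta:=\frac pk,\qquad
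\langle11|\omega|00\rangle=\gamma:=\sqrt{\frac{p(1-p)}{kn_i}} .
$$

For $0\le s\le1$, the operator

$$
X_s=|01\rangle\langle01|+s^2|10\rangle\langle10|-s\big(|00\rangle\langle11|+|11\rangle\langle00|\big)
$$

has norm $1$. It is nonnegative on every product vector $u\otimes v$, because $|u_0v_1|^2+s^2|u_1v_0|^2\ge2s|u_0v_0u_1v_1|$.

The output of $\mathrm{id}\otimes\mathcal E$ is separable. Its distance from $\omega$ is therefore at least $-\operatorname{Tr}X_s\omega\ge2s\gamma-s^2\beta$. For $s=\min\{1,\gamma/\beta\}$, this is at least $\min\{\gamma,\gamma^2/\beta\}$. The claim follows from $1-p\ge\frac12$. $\square$

If the construction uses at least $q$ fragments, we can trace out all but $q$ of them and append $N-q$ fragments in fixed states. This gives an example for every $N\ge q$.

### B.2. Proof of Theorem 3

*Part (a).* Write $u_i=f_0/f_i$ and $T=E/c_f^2$, and note that $1\le E/f_0\le T$. We have

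$$
T_{0,K}\le T,\qquad T_{d,K}\le T\sum_{i=d}^{K-1}u_i,\qquad\sqrt{E/f_K}\le T\sqrt{u_K}.
$$

The upper bound in (13) now follows from (8).

For the lower bound, put $r=r_f(q)$ and $\eta=u_1r/7$. Clearly $r\ge1/q$, and the choice $d=K=1$ gives $r\le2$. Hence $0<\eta<u_1\le1$.

Let $d$ be the least index with $u_d<\eta$, and $K$ the least index with $u_K<\eta^2$. In finite dimension we use the convention $u_{\dim A}=0$. Then $2\le d\le K<\infty$. Use the construction with $\mathcal X=\{0\}$, $\mathcal I=\{1,\dots,K-1\}$, $k=1$ and

$$
n_i=\left\lfloor\min\left\{\frac1\eta,\frac{u_i}{\eta^2}\right\}\right\rfloor\ge1 .
$$

Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, the number of fragments satisfies

$$
\sum_in_i\ge\frac{d-1}{2\eta}+\frac1{2\eta^2}\sum_{i=d}^{K-1}u_i .
$$

If this number were smaller than $q$, the three terms in (12) would be smaller than $4\eta$, $\sqrt2\,\eta$ and $\eta$, respectively. This would give $r<7\eta\le r$, which is impossible. There are thus at least $q$ fragments.

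For a fragment attached to level $i$, apply Lemma B1 with $p=\theta u_i$. The input has energy at most $f_0+\theta f_0\le E$. The error on this fragment is at least

$$
\min\left\{\frac\eta2,\ \eta\sqrt{\frac\theta2}\right\}=\eta\sqrt{\frac\theta2}\ge\frac{f_0\sqrt\theta}{10f_1}\,r .
$$

Summability was not used in this argument.

*Part (b).* The upper bound is (10). For the lower bound, set

$$
m=\lfloor D/2\rfloor\ge D/3,\qquad n=\left\lceil\max\left\{\frac q{m^2},\sqrt{\frac qm}\right\}\right\rceil,\qquad k=\min\{m,n\}.
$$

Take a $k$-regular bipartite graph on $m+m$ levels, with $n_i=n$ for all $i$. There are $mkn\ge q$ fragments. Since $k\le n$, Lemma B1 with $p=\frac12$ gives each of them an error of at least

$$
\frac1{2n}\ge\frac14\min\left\{1,\sqrt{\frac mq},\frac{m^2}q\right\}\ge\frac1{36}\min\left\{1,\sqrt{\frac Dq},\frac{D^2}q\right\}.\qquad\square
$$

### B.3. Evaluation of the rates

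We take $q$ large. In the first two cases, the upper estimate on $r_f(q)$ is obtained by letting $K\to\infty$.

*Case $f_i=e^{\omega i}$.* The choice $d=\lceil\omega^{-1}\ln q\rceil$ gives $r_f(q)=O(q^{-1}\ln q)$. Conversely, if $d\ge(2\omega)^{-1}\ln q$, the first term in (12) is $\Omega(q^{-1}\ln q)$. Otherwise $u_d\ge q^{-1/2}$. The second term is then at least $q^{-3/4}$ if $K>d$, and the third is at least $q^{-1/4}$ if $K=d$.

*Case $f_i=(i+1)^\alpha$ with $\alpha>1$.* Let $m=\lceil q^{1/(\alpha+1)}\rceil$. The choice $d=m$ gives $r_f(q)=O(q^{-\alpha/(\alpha+1)})$. Conversely, if $d\ge m$, the first term is at least $m/q$. If $K<2m$, the third is at least $(2m)^{-\alpha/2}$. In the remaining case the second is at least $\sqrt{m(2m)^{-\alpha}/q}$. Each of these three quantities is $\Omega(q^{-\alpha/(\alpha+1)})$.

*Case $f_i=i+1$.* If $d\ge q^{3/5}$ or $K\le q^{4/5}$, the expression in (12) is $\Omega(q^{-2/5})$. Otherwise

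$$
\sum_{i=d}^{K-1}u_i\ge\ln\frac{K+1}{d+1}\ge\frac15\ln q-\ln2 .
$$

Hence $r_f(q)=\Omega(q^{-1/2}\sqrt{\ln q})$, and the lower bound in (13) applies. The upper bound in the table is (11).
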